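# The Largest Linear Spaces of Convexlike Functions

Claude

*Autonomous unpublished manuscript*

The paper determines how large a linear space of functions can be if any $m$ of its members form a closely convexlike mapping or, equivalently, obey Gordan's theorem of the alternative. The spaces considered consist of $C^2$ functions on an $n$-dimensional manifold and contain the constants. They are assumed to have a regular point, at which they provide local coordinates and one of their members has a nondegenerate, well-posed global minimum. First the spaces of Hessians that can occur at such a point are characterized by an eigenvalue multiplicity condition. These spaces are then analysed through the associative algebras they generate. For every $m\ge4$, with $t=\lceil (m-1)/4\rceil$, the maximal dimension turns out to be $n^2/(8t^2)+O(n)$, and its exact value is found for all $n\ge10^6t^7$. It is attained by spaces of quadratic functions built on a quaternionic matrix variable. An exceptional term appears for $m=6$.

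*Keywords:* Convexlike functions, theorems of the alternative, S-procedure, hidden convexity

*2020 Mathematics Subject Classification:* 52A20, 26B25, 90C26, 90C20, 15A30.

## 1. Introduction

The convexity of a vector-valued function can be defined through its graph or, following K. Fan [8], through its range. W. W. Breckner and G. Kassay [5] arranged twelve concepts obtained in these two ways. They showed that the closely convexlike functions form the widest class, and that this class still admits a theorem of the alternative and a multiplier rule. It is natural to ask how much is gained by passing from the graph to the range.

Convexlikeness is a joint property of the objectives and constraints of a problem. To apply it one wants a supply of functions from which any $m$ may be chosen, and linear spaces of this kind give a measure of the gain. A linear space of convex functions on $\mathbb R^n$ contains only affine functions, so its dimension is at most $n+1$. In contrast, any two quadratic functions obey the theorem of the alternative, by the results of L. L. Dines and V. A. Yakubovich (see [14]). With Hermitian forms one can admit three functions in the complex case and five in the quaternionic case (see [1], [9]). For arbitrary $m$, A. Beck [3], [4] found classes of quadratic functions of a real or complex matrix variable. In $n$ real variables their dimensions grow like $n^2/(2(m-1)^2)$ and $n^2/(4\lceil (m-1)/2\rceil^2)$, respectively. Further sufficient conditions are given in [6], [10] and [17].

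The main purpose of the present paper is to find the limit of all such results, for quadratic and nonquadratic functions alike. We consider linear spaces of $C^2$ functions on an $n$-dimensional manifold that contain the constants and have one regular point, in the sense described in the abstract and made precise in Section 3. Let $N(n,m)$ be the largest dimension of such a space in which any $m$ functions form a closely convexlike mapping. For $m\ge4$ and $n\ge m-1$ write

$$d=m-1,\qquad t=\lceil d/4\rceil,\qquad n=d+4tr+\rho\quad(r,\rho\in\mathbb Z,\ 0\le\rho<4t), \tag{1.1}$$

and put

$$\beta=\begin{cases}0&\text{if }\rho<d,\\ 3&\text{if }\rho=d\equiv2\pmod 4,\\ \rho-d+2&\text{otherwise.}\end{cases} \tag{1.2}$$

We prove that $N(n,m)\le n^2/(8t^2)+3n+1$, and that for $n\ge10^6t^7$

$$N(n,m)=n+1+(r+1)(2r+1)+\beta+\begin{cases}4r&\text{if }m=6,\\0&\text{if }m\ne6.\end{cases} \tag{1.3}$$

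Thus, when $4$ divides $d$, the largest spaces are asymptotically twice as large as Beck's complex classes. Under our regularity assumption no further improvement is possible, whatever nonlinear functions are used. The leading term changes only at every fourth value of $m$. For small $n$ the determination of $N(n,m)$ contains Hurwitz's problem on sums of squares (Remark 5.4).

Section 2 reduces the question to a property of compact sets. Section 3 shows that it is equivalent to a question about spaces of symmetric matrices. The structure of these spaces is investigated in Section 4, and (1.3) is proved in Section 5.

Several ideas come from earlier work. The study of Hessians at a nondegenerate global minimum goes back to N. H. Kuiper's bound on the codimension of tight immersions (see [11], and [12] for the case of equality). For $m=2$, Theorem 3.1 is the counterpart of that bound. The argument with faces in Lemma 2.3 is familiar from rank reduction in semidefinite programming [2]. Theorem 3.2 extends results of [3], [4] and [17], where multiple eigenvalues come from a Kronecker product structure. Multiplicities of extreme eigenvalues also play a part in [6] and [10]. We do not know of a published upper bound for $N(n,m)$ of the correct order. The main new tool is the module structure found in Lemma 4.1.

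Throughout the paper $m\ge2$ and $d=m-1$. The range of a function, and the closure, interior and convex hull of a set, are denoted by rng, cl, int and conv. The quaternions are denoted by $\mathbb H$, and $\dim$ means real dimension.

## 2. Linear Spaces of Convexlike Functions

Let $D$ be a nonempty set and $K$ a convex cone in $\mathbb R^m$. As in [5], a function $f:D\to\mathbb R^m$ is said to be *$K$-convexlike* if $\operatorname{rng}f+K$ is convex, and *closely $K$-convexlike* if $\operatorname{cl}(\operatorname{rng}f+K)$ is convex.

Let $V$ be a linear space of real functions on $D$ containing the constants. We call $V$ *$m$-convexlike* if every $f\in V^m$ is closely $\mathbb R^m_+$-convexlike. The following elementary theorem explains the meaning of this property in optimization.

**Theorem 2.1.** *The following assertions are equivalent:*

1. *$V$ is $m$-convexlike.*
2. *For all $f_0,\dots,f_d\in V$, either the system $f_0<0,\dots,f_d<0$ has a solution, or some convex combination of $f_0,\dots,f_d$ is nonnegative on $D$.*
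3. *If $f_0,\dots,f_d\in V$, if $f_1<0,\dots,f_d<0$ has a solution, and if $f_0\ge0$ wherever $f_1\le0,\dots,f_d\le0$, then $f_0+\sum_{i\ge1}\lambda_if_i\ge0$ on $D$ for some $\lambda_1,\dots,\lambda_d\ge0$.*

**Proof.** The implication 1. ⇒ 2. is contained in [5, Theorem 5.1]. Assume 2., and let $f\in V^m$ and $y\in\operatorname{conv}(\operatorname{rng}f)+\operatorname{int}\mathbb R^m_+$. No convex combination of the components of $f-y$ is nonnegative on $D$, so $y\in\operatorname{rng}f+\operatorname{int}\mathbb R^m_+$. The latter set is therefore convex. Taking its closure gives 1.

Assertion 2. also implies 3., because the coefficient of $f_0$ in the convex combination cannot vanish.

Finally assume 3., and suppose that the system in 2. has no solution. Choose a minimal unsolvable subsystem, say $f_0<0,\dots,f_k<0$. If $k=0$, we are done. Otherwise 3. applies, with repetitions, to $f_0,f_1+\varepsilon,\dots,f_k+\varepsilon$ for small $\varepsilon>0$. Normalizing the multipliers and letting $\varepsilon\to0$ along a subsequence, we obtain 2. □

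By repeating functions we see that assertion 2. also holds for fewer than $m$ functions.

**Remark 2.2.** The choice of the cone is immaterial. If $K\subseteq\mathbb R^m$ is a closed pointed convex cone with nonempty interior, then some invertible linear map carries $K$ into $\mathbb R^m_+$, and another carries $\mathbb R^m_+$ into $K$. Since $V^m$ is invariant under these maps, [5, Corollary 2.3] shows that $V$ is $m$-convexlike if and only if every $f\in V^m$ is closely $K$-convexlike.

**Lemma 2.3.** *Let $X\subseteq\mathbb R^M$ be a nonempty compact set on which the affine functions form an $m$-convexlike space, and let $C=\operatorname{conv}X$. Then the following assertions are true:*

1. *$X$ contains every face of $C$ of dimension at most $d$.*
2. *If $F$ is a face of $C$ and $\pi:\mathbb R^M\to\mathbb R^k$ is affine, with $k\le d$, then $\pi(F\cap X)=\pi(F)$.*

**Proof.** 1. Suppose that the smallest face $F$ containing a point $z\in C\setminus X$ has dimension $k\le d$. The extreme points of $C$ lie in $X$, so $k\ge1$. Choose an affine map $\pi$ into $\mathbb R^k$ that is injective on $F$ and satisfies $\pi(z)=0$. Then $z$ is an extreme point of $C\cap\pi^{-1}(0)$, and hence lies outside the compact set $\operatorname{conv}(X\cap\pi^{-1}(0))$. Consequently, there is an affine function $g$ with $g(z)<0$ and $g>0$ on $X\cap\pi^{-1}(0)$.

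Take linear functionals $l_0,\dots,l_k$ on $\mathbb R^k$ with $\max_il_i(y)>0$ for $y\ne0$. By compactness, for large $L$ the functions $f_i=g+L\,l_i\circ\pi$ satisfy $\max_if_i>0$ on $X$. But all of them are negative at $z\in\operatorname{conv}X$. This contradicts assertion 2. of Theorem 2.1.

2. Given $y\in\pi(F)$, take an extreme point $z$ of $F\cap\pi^{-1}(y)$. The smallest face of $C$ containing $z$ lies in $F$ and has $z$ in its relative interior. Hence $\pi$ is injective on this face, and its dimension is at most $k$. By assertion 1. we have $z\in X$. □

## 3. A Characterization by Means of Hessians

From now on $D$ is a $C^2$ manifold of dimension $n\ge1$ without boundary, for instance an open subset of $\mathbb R^n$, and $V$ consists of $C^2$ functions. A point $p\in D$ is said to be *regular* for $V$ if:

(a) the differentials at $p$ of the members of $V$ span the cotangent space;

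(b) some $h\in V$ satisfies $h(p)=0$, has a positive infimum outside each neighbourhood of $p$, and has a positive definite Hessian at $p$.

For example, every point of $\mathbb R^n$ is regular if $V$ contains the affine functions and $|x|^2$. We set

$$V_p=\{f\in V\mid f(p)=0,\ df(p)=0\},\qquad W_p=\{\operatorname{Hess}f(p)\mid f\in V_p\}.$$

A linear space $W$ of symmetric bilinear forms is said to be *$d$-admissible* if it contains a positive definite form and the kernel of each singular positive semidefinite member has dimension at least $d$. If a positive definite member is taken as scalar product, then $W$ becomes a space of symmetric operators containing the identity $I$. The condition then says that the least eigenvalue of every member has multiplicity at least $d$.

**Theorem 3.1.** *If $V$ is $m$-convexlike and $p$ is regular for $V$, then $W_p$ is $d$-admissible and $\dim V=n+1+\dim W_p$.*

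**Proof.** It suffices to treat finite-dimensional $V$. Indeed, the result then bounds the dimension of every finite-dimensional subspace that contains the constants and satisfies (a) and (b). We proceed in four steps.

*Step 1. Reduction to a compact set.* Let $g\in V$. Choose $\varepsilon,L>0$ such that $|g|\le L$ on $\{h<2\varepsilon\}$. If $h(z)>\varepsilon$, put $\lambda=\varepsilon/h(z)$. The two functions

$$h-2\varepsilon,\qquad g-[(1-\lambda)g(p)+\lambda g(z)+1]$$

have negative means for the weights $1-\lambda$ at $p$ and $\lambda$ at $z$. By Theorem 2.1 they are simultaneously negative somewhere, whence $\lambda g(z)\ge-2L-1$. Applying this to $\pm g$, we see that $g/(1+h)$ is bounded.

Division by $1+h$ preserves assertion 2. of Theorem 2.1, the presence of the constants, the regularity of $p$ and the space $W_p$. We may therefore assume that all members of $V$ are bounded. Let $1,\varphi_1,\dots,\varphi_M$ be a basis of $V$, and let $X=\operatorname{cl}(\operatorname{rng}\varphi)\subseteq\mathbb R^M$. Then $X$ is compact, and $V$ is identified with the space of affine functions on $X$. This space is still $m$-convexlike.

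By (a), some $x=(x_1,\dots,x_n)\in V^n$ with $x(p)=0$ is a coordinate system near $p$. By (b), $\varphi$ identifies a neighbourhood of $p$ in $D$ with a neighbourhood of $\varphi(p)$ in $X$. The function $h$ is strictly convex on a small coordinate ball and bounded away from zero outside it. Hence $p$ has a neighbourhood $\Omega$ such that, for every $q\in\Omega$, the function

$$h_q=h-h(q)-\nabla h(q)\cdot(x-x(q))\in V$$

is positive on $X\setminus\{q\}$.

*Step 2. If $f\in V$ is nonnegative, $f(q)=0$ for some $q\in\Omega$, and $k=\dim\ker\operatorname{Hess}f(q)<d$, then $q$ is the only zero of $f$ in $X$.*

Let $Z$ be the zero set. Make an affine change of the coordinates $x$ to $(u,v)\in\mathbb R^k\times\mathbb R^{n-k}$, centred at $q$, so that the kernel is $\{v=0\}$. The implicit function theorem, applied to $\partial f/\partial v=0$, shows that near $q$ the set $Z$ lies on a $C^1$ graph over $u$. Therefore $h_q\le L|u|^2$ on $Z$ near $q$, for some $L$.

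By Lemma 2.3 the image of $Z$ under $\pi=(u,h_q)$ is convex, because $k+1\le d$. If $z\in Z\setminus\{q\}$, then for each $s\in\,]0,1[$ there is $z_s\in Z$ with $\pi(z_s)=s\pi(z)$. As $s\to0$ we have $h_q(z_s)\to0$, and so $z_s\to q$. We obtain $s\,h_q(z)\le Ls^2|u(z)|^2$ for small $s$, which is impossible.

*Step 3. If $f\in V_p$ has a positive semidefinite Hessian at $p$, then $f\ge0$.*

First let the Hessian be positive definite. Consider the set of $s\in[0,1]$ for which $(1-s)h+sf$ is positive on $X\setminus\{p\}$. It contains $0$. It is open, because $X$ is compact and the Hessians are positive definite. It is closed by Step 2 with $k=0$. Hence it contains $1$. In the semidefinite case, apply this to $f+\varepsilon h$ and let $\varepsilon\to0$.

In particular, a member of $V_p$ with zero Hessian vanishes identically. Together with (a), this gives the formula for $\dim V$.

*Step 4. Admissibility.* Suppose that $f\in V_p$ has a positive semidefinite Hessian whose kernel has dimension $k$, where $1\le k<d$. By Steps 2 and 3, $p$ is the only minimizer of $f$ on $X$. If $g\in V$ is close to $f$, then its minimizers lie close to $p$, and the kernel of its Hessian at any of them has dimension at most $k$. By Step 2, $g$ has a unique minimizer, and this depends continuously on $g$.

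For small $\delta>0$ and $\varepsilon\ge0$, let $\xi_\varepsilon(a)\in\mathbb R^n$ be the coordinate vector of the minimizer of

$$f-\varepsilon h+a\cdot x\qquad(|a|\le\delta).$$

If $\varepsilon=0$ and $|a|=\delta$, the minimum is negative, and so $a\cdot\xi_0(a)<0$. By compactness there is $\varepsilon>0$ such that $a\cdot\xi_\varepsilon(a)<0$ whenever $|a|=\delta$. Brouwer's theorem now gives an $a$ with $\xi_\varepsilon(a)=0$. Thus $p$ minimizes $f-\varepsilon h+a\cdot x$. But the Hessian of this function at $p$ is negative definite on $\ker\operatorname{Hess}f(p)$, a contradiction. □

The next theorem shows that there is no other restriction on $W_p$.

**Theorem 3.2.** *Let $W$ be a $d$-admissible space of forms on $\mathbb R^n$, and let $V$ be the space of all polynomials of degree at most two whose Hessian belongs to $W$. Then every $f\in V^m$ is $\mathbb R^m_+$-convexlike.*

**Proof.** Take a positive definite member of $W$ as scalar product. Let $Q(x,y)\in W^*$ be the functional $A\mapsto A(x,y)$, and write $Q(x)=Q(x,x)$. Put $C=\operatorname{conv}\{Q(x)\mid |x|=1\}$.

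For every extreme point $z$ of $C$ there is a $d$-dimensional subspace $U$ such that

$$Q(u)=|u|^2z\quad\text{for all }u\in U. \tag{3.1}$$

Indeed, if $z$ is the unique minimizer on $C$ of some $A\in W$, we take $U$ inside the eigenspace of the least eigenvalue of $A$. The general case follows by compactness of the Grassmannian, because exposed points are dense among extreme points [15, Theorem 18.6].

Write $f(x)=l(x,Q(x))$ with $l$ affine. Suppose that

$$y=Q(x)+\sum_{j=1}^Js_jz_j,$$

where $s_j>0$ and the $z_j$ are extreme points of $C$. We show by induction on $J$ that $l(x,y)\in\operatorname{rng}f+\mathbb R^m_+$. This is clear for $J=0$. For $J\ge1$, let $U$ correspond to $z_J$ by (3.1). For $(u,s)\in U\times\mathbb R$ put $y'=y+2Q(x,u)+sz_J$. Then

$$y'=Q(x+u)+\sum_{j<J}s_jz_j+(s_J+s-|u|^2)z_J.$$

The condition $l(x+u,y')\le l(x,y)$ consists of $m$ homogeneous linear inequalities in the $m$-dimensional variable $(u,s)$. Its solution cone therefore contains a line or has interior points. In either case it contains a vector that is not of the form $(0,s)$ with $s\ge0$. A positive multiple of this vector satisfies $s_J+s-|u|^2=0$, and the induction hypothesis applies.

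Finally, for $a\in\,]0,1[$ we have

$$(1-a)Q(x_1)+aQ(x_2)=Q((1-a)x_1+ax_2)+a(1-a)Q(x_1-x_2).$$

The last term is a nonnegative combination of extreme points of $C$. Hence $(1-a)f(x_1)+af(x_2)\in\operatorname{rng}f+\mathbb R^m_+$, which proves the theorem. □

For $n\ge d$, let $N(n,m)$ be the largest dimension of an $m$-convexlike space with a regular point on an $n$-dimensional manifold. Let $w(n,d)$ be the largest dimension of a $d$-admissible space of forms on $\mathbb R^n$. For $n<d$ there are no such spaces, as the zero form shows. The origin is regular for the space in Theorem 3.2, so we obtain the following corollary.

**Corollary 3.3.** *For all $n\ge d$ we have $N(n,m)=n+1+w(n,d)$. The maximum is attained by a space of quadratic functions on $\mathbb R^n$ in which all $m$-tuples are $\mathbb R^m_+$-convexlike.*

In particular, the convexlike, nearly convexlike and closely convexlike functions of [5] all lead to the same number $N(n,m)$.

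**Remark 3.4.** Condition (b) cannot be omitted. Let $V$ be spanned by $1$ and the functions $\sin\lambda_ix$ on $\mathbb R$, where $\lambda_1,\lambda_2,\dots$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the closure of the range of any $f\in V^m$ is an affine image of a cube. So $V$ is $m$-convexlike for every $m$ and satisfies (a) at $0$, but has infinite dimension.

## 4. The Structure of Admissible Spaces

A linear map $\tau$ between Euclidean spaces will be called a *similarity* if $|\tau u|$ is a constant multiple, possibly zero, of $|u|$. On a linear space of similarities, evaluation at a nonzero vector is injective.

Let $W$ be a $d$-admissible space on $T\ne\{0\}$. We take a positive definite member as scalar product and regard $W$ as a space of operators. Given an orthogonal decomposition $T=U\oplus T'$, we write

$$A=\begin{pmatrix}\alpha(A)&b(A)^{\mathsf T}\\ b(A)&c(A)\end{pmatrix},\qquad B=b(W),\qquad W'=\{c\mid\operatorname{diag}(0,c)\in W\}.$$

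**Lemma 4.1.** *There is a positive semidefinite $A_0\in W$ with kernel $U$ of dimension $k\ge d$ such that, with $T'=U^\perp$, $c_0=c(A_0)$ and $\mathcal S=c_0^{-1}B$, the following assertions are true:*

1. *$\dim W=1+\dim\mathcal S+\dim W'$.*
2. *$W'$ is $d$-admissible if $T'\neq\{0\}$.*
3. *Each $\tau\in\mathcal S$ is a similarity from $U$ into $T'$, where $T'$ carries the scalar product defined by $c_0$.*
4. *$c_0^{-1}c\,\mathcal S\subseteq\mathcal S$ for all $c\in W'$.*

**Proof.** Let $k$ be the smallest multiplicity of the least eigenvalue $\lambda(A)$ as $A$ ranges over $W$. If $k=\dim T$, then $W=\mathbb RI$ and we take $A_0=0$. Assume that $k<\dim T$.

The members of $W$ with multiplicity $k$ form an open set. On this set $\lambda(A)$, its eigenspace $\Phi(A)$ and the orthogonal projection $P(A)$ onto $\Phi(A)$ are smooth functions of $A$. Choose $A_0$ in this set at which the differential of $\Phi$, as a map into the Grassmannian, has maximal rank. Since $\Phi(A+sI)=\Phi(A)$, we may suppose that $\lambda(A_0)=0$.

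1. Differentiating $(A-\lambda(A)I)P(A)=0$ at $A_0$ in the direction $A_1\in W$, we find that $\alpha(A_1)$ is a scalar multiple of $I_U$, and that

$$d\Phi(A_0)A_1=-c_0^{-1}b(A_1)\in\operatorname{Hom}(U,T'). \tag{4.1}$$

Since $I\in W$, the map $A\mapsto(\alpha(A),b(A))$ sends $W$ onto $\mathbb RI_U\times B$. Its kernel is isomorphic to $W'$.

2. The space $W'$ contains the positive definite $c_0$. Let $c\in W'$ be positive semidefinite with a kernel of dimension $j\ge1$. For small $\varepsilon>0$, the least eigenvalue of $\operatorname{diag}(0,c-\varepsilon c_0)\in W$ is negative and has multiplicity at most $j$. Hence $j\ge d$.

3. Let $A=A_0+\varepsilon A_1$ with $\varepsilon$ small. The kernel of $A-\lambda(A)I$ has dimension $k$, and its lower right block is invertible. So the Schur complement of this block vanishes. With $b=b(A_1)$, this shows that

$$\varepsilon^2b^{\mathsf T}\big(c_0+\varepsilon c(A_1)-\lambda(A)I\big)^{-1}b$$

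is a scalar operator. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$, we see that $b^{\mathsf T}c_0^{-1}b$ is scalar. For $\tau=c_0^{-1}b$ this operator equals $\tau^{\mathsf T}c_0\tau$.

4. The rank of $d\Phi$ is constant near $A_0$. Hence $\Phi$ maps a neighbourhood of $A_0$ onto a submanifold, and at each point of this neighbourhood the image of $d\Phi$ is the tangent space of the submanifold. If $c\in W'$ is close to $c_0$, then $\operatorname{diag}(0,c)$ lies in the neighbourhood and is mapped to $U$. Formula (4.1), applied at this point and at $A_0$, gives $c^{-1}B=c_0^{-1}B$. Thus $c_0^{-1}c\,\mathcal S=\mathcal S$. These $c$ span $W'$, and the assertion follows. □

We now apply the lemma to $W'$, with $c_0$ as scalar product, and continue until the space is exhausted. This yields Euclidean spaces

$$T=T_0\supset T_1\supset\dots\supset T_l=\{0\},\qquad T_j=U_j\oplus T_{j+1},$$

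each with its own scalar product. It also yields admissible spaces $W_j$ on $T_j$ and spaces $\mathcal S_j$ of similarities from $U_j$ into $T_{j+1}$. Put $n_j=\dim T_j$, $n=n_0$ and $k_j=\dim U_j\ge d$. Then

$$\dim W=\dim W_j+\sum_{i<j}(1+\dim\mathcal S_i)\qquad(0\le j\le l). \tag{4.2}$$

Let $\mathcal A_j$ be the associative algebra of operators on $T_j$ generated by $W_j$. It contains the identity and is closed under transposition. By assertion 4. of Lemma 4.1, $\mathcal S_j$ is a left $\mathcal A_{j+1}$-module.

In the notation of that lemma, the projection onto $U$ and $\operatorname{diag}(0,c_0^{-1})$ are polynomials in $A_0$. Therefore, extending operators by zero, we have

$$\mathcal A_{j+1}\subseteq\mathcal A_j,\qquad\mathcal S_j\subseteq\mathcal A_j. \tag{4.3}$$

We use the structure theorem for real matrix $*$-algebras (see, for instance, [13]). It states that $T_j$ is an orthogonal sum of subspaces, which we call the *blocks of level $j$*, with the following properties. Each block is isometric to a matrix space $\mathbb K^{q\times s}$ with $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$. The algebra $\mathcal A_j$ is the direct sum of the corresponding algebras $M_q(\mathbb K)$, acting by left multiplication, and transposition is conjugate transposition.

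The *type* of a block is the pair $(\delta,\mu)$, where $\delta=\dim\mathbb K$ and $\mu=\delta s$. Thus $\mu$ is the least real rank of a nonzero member of its algebra. A block is called *thin* if $\mu<d$. Let $\Theta_j$ be the sum of the thin blocks of level $j$, and let $\theta_j=\dim\Theta_j$. The space $\Theta_j$ is spanned by the ranges of the members of $\mathcal A_j$ of rank less than $d$. Hence (4.3) gives $\Theta_{j+1}\subseteq\Theta_j$.

**Lemma 4.2.** *For every $j<l$ the following assertions are true:*

1. *The members of $\mathcal S_j$ take their values in the orthogonal complement of $\Theta_{j+1}$ in $T_{j+1}$.*
2. *Either $\dim\mathcal S_j\le\theta_j-\theta_{j+1}$, or there is a block $G$ of level $j$ whose type $(\delta,\mu)$ satisfies $\mu\ge d$ and*
$$\dim\mathcal S_j\le\frac{\delta}{\mu^2}\,k_j\min\{n_{j+1},\dim G\}.$$

**Proof.** 1. Let $\tau\in\mathcal S_j$, and let $\pi\in\mathcal A_{j+1}$ be a minimal projection in a thin block. Then $\pi\tau\in\mathcal S_j$ is a similarity of rank less than $k_j$, so it is zero. The projection onto $\Theta_{j+1}$ is a sum of such $\pi$.

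2. Let $P\in\mathcal A_j$ be the orthogonal projection onto $U_j$, and choose a minimal projection $\pi\le P$ in $\mathcal A_j$. It belongs to one block $G$, of type $(\delta,\mu)$, and $\mu\le k_j$.

Suppose that $G$ is thin, and take $u\ne0$ in the range of $\pi$. By (4.3) we have $\mathcal S_ju\subseteq\Theta_j$. By assertion 1., this space meets $\Theta_{j+1}$ only in $0$. Its dimension is $\dim\mathcal S_j$, which gives the first inequality.

Suppose now that $G$ is not thin. The map $\tau\mapsto\tau\pi$ embeds $\mathcal S_j$ into $(I-P)\mathcal A_j\pi$. The dimension of the latter space is $\delta/\mu$ times the real rank of $I-P$ on $G$. This rank is at most $\min\{n_{j+1},\dim G\}$. Since $\mu\le k_j$, the second inequality follows. □

For the rest of the paper let $d\ge3$ and $t=\lceil d/4\rceil$, so that

$$4t-4<d,\qquad 2t<d\le4t. \tag{4.4}$$

A block of type $(4,4t)$ will be called *principal*. Let $\gamma$ be the largest dimension of a principal block of any level, and $\gamma=0$ if there is none.

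**Theorem 4.3.** *We have*

$$\dim W\le\frac{n^2}{8t^2}+2n-\frac{(n-\gamma)^2}{40t^3}.$$

**Proof.** Put $\eta=1-1/(5t)$. The number $4t^2\delta/\mu^2$ equals $1$ for a principal block. We claim that it is at most $\eta$ for every other block with $\mu\ge d$. Recall that $\delta$ divides $\mu$.

If $\delta=4$, then $\mu\ge4t+4$, and the number is at most $t^2/(t+1)^2$. If $\delta\le2$ and $t=1$, it is at most $1/2$. If $\delta\le2$ and $t\ge2$, it is at most $8/9$, because $\mu\ge4t-2\ge3t$ for $\delta=2$ and $\mu\ge4t-3\ge5t/2$ for $\delta=1$. This proves the claim.

The function $\psi(x)=\max\{\min\{x,\gamma\},\eta x\}$ is nondecreasing on $\mathbb R_+$. By Lemma 4.2,

$$\dim\mathcal S_j\le\theta_j-\theta_{j+1}+\frac{k_j\,\psi(n_{j+1})}{4t^2}\le\theta_j-\theta_{j+1}+\frac1{4t^2}\int_{n_{j+1}}^{n_j}\psi(x)\,dx.$$

Moreover, $\psi(x)\le x-(1-\eta)\max\{x-\gamma,0\}$. Summing over $j$, and using (4.2) together with $l\le n$ and $\theta_0\le n$, we obtain the result. □

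A space of nearly maximal dimension therefore has a large principal block at some level. The next two lemmas control the contribution of the preceding levels.

**Lemma 4.4.** *A principal block $G$ of level $j\ge1$ is contained either in a principal block of level $j-1$ or in $\Theta_{j-1}$.*

**Proof.** Let $e\in\mathcal A_j$ be a minimal projection in $G$. It is an idempotent of $\mathcal A_{j-1}$ of rank $4t$, and $e\mathcal A_{j-1}e$ contains $e\mathcal A_je\cong\mathbb H$. The ideal of $\mathcal A_{j-1}$ generated by $e$ contains the whole algebra of $G$. So $G$ lies in the sum of those blocks of level $j-1$ in which $e$ has a nonzero component.

The range of each component is invariant under $\mathbb H$, so its dimension is divisible by $4$. If there are several nonzero components, each has rank at most $4t-4$. All their blocks are then thin by (4.4).

Suppose that there is only one, in a block of type $(\delta,\mu)$. Then $\mu$ divides $4t$. If $\mu<4t$, then $\mu\le2t$ and the block is thin. If $\mu=4t$, then $e\mathcal A_{j-1}e$ is the division algebra of the block. It contains $\mathbb H$, so the block is principal. □

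**Lemma 4.5.** *Let $k\ge4t-3$, and let $\mathcal L$ be a left $\mathbb H$-linear space of similarities from $\mathbb R^k$ into $\mathbb H^t$. Then $\dim_{\mathbb H}\mathcal L\le1$, unless $t=2$ and $k=5$. In that case $\dim_{\mathbb H}\mathcal L\le2$.*

**Proof.** Evaluation at a vector gives $\dim_{\mathbb H}\mathcal L\le t$. Suppose that $\dim_{\mathbb H}\mathcal L\ge2$, and write $\langle x,y\rangle=\sum x_i\bar y_i$. By polarization, for $\tau,\tau'\in\mathcal L$ the quaternion $\langle\tau u,\tau'u\rangle$ is a constant multiple of $|u|^2$. Orthonormalization therefore gives isometries $\tau_1,\tau_2\in\mathcal L$ with $\langle\tau_1u,\tau_2u\rangle=0$ for all $u$.

Let $t=2$. The matrix $Z(u)$ with rows $\tau_1u,\tau_2u$ satisfies $Z(u)Z(u)^*=|u|^2I$. After right multiplication by a unitary matrix, $Z$ maps the first basis vector to $I$. The other basis vectors are then mapped to anticommuting square roots of $-I$. Five such matrices would generate a copy of the simple Clifford algebra $M_4(\mathbb C)$, of dimension $32$, inside $M_2(\mathbb H)$, of dimension $16$. Hence $k\le5$.

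Let $t=3$. We use Hopf's theorem [16, Chapter 12]:

$$\begin{gathered}\text{if an $s$-dimensional space of similarities $\mathbb R^k\to\mathbb R^p$ exists,}\\ \text{then $\tbinom pi$ is even for $p-k<i<s$.}\end{gathered} \tag{4.5}$$

Here $s=8$, $k\ge9$ and $p=12$, while $\binom{12}4=495$ is odd. So this case does not occur.

Let $t\ge4$. Put $E=\tau_1(\mathbb R^k)$ and $\phi=\tau_2\tau_1^{-1}:E\to\mathbb H^t$. The real orthogonal complement $S$ of $E$ has dimension at most $3$. Let $E_0\subseteq E$ be the orthogonal complement of the $\mathbb H$-span of $S$. Polarization gives $\langle u,\phi v\rangle=-\langle v,\phi u\rangle$ on $E$. Consequently,

$$\langle v,\phi(\mathbf ju)\rangle=-\mathbf j\langle u,\phi v\rangle=\mathbf j\langle v,\phi u\rangle\qquad(u\in E_0,\ v\in E).$$

If $v\in E\cap\mathbf iE$, we can apply this both to $v$ and to $\mathbf iv$. We get $\mathbf{ij}\langle v,\phi u\rangle=\mathbf{ji}\langle v,\phi u\rangle$, and so $\langle v,\phi u\rangle=0$. Thus

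$$\mathbb H\,\phi u\subseteq(E\cap\mathbf iE)^\perp=S+\mathbf iS\quad\text{for all }u\in E_0.$$

If the $\mathbb H$-span of $S$ has $\mathbb H$-dimension $3$, then $S+\mathbf iS$ contains no quaternionic line, although $E_0\ne\{0\}$. Otherwise $\dim E_0\ge8>\dim(S+\mathbf iS)$. Both cases contradict the injectivity of $\phi$. □

## 5. The Maximal Dimension

We keep the notation (1.1) and (1.2). Put $\sigma=2$ if $d=5$ and $\sigma=1$ otherwise, and define

$$g(q)=2q^2-q+4\sigma q+1.$$

By Corollary 3.3, formula (1.3) is equivalent to $w(n,d)=g(r)+\beta$. Let $\chi(k,p)$ denote the largest dimension of a linear space of similarities from $\mathbb R^k$ into $\mathbb R^p$. It is nonincreasing in $k$ and nondecreasing in $p$, and it vanishes for $p<k$.

**Lemma 5.1.** *If $d\le\rho<4t$, then $\beta=1+\chi(d,\rho)$.*

**Proof.** We must show that $\chi(d,\rho)=\rho-d+1$, except for $d=\rho=4t-2$, where the value is $2$. The upper bounds follow from (4.5), because $\binom{4t-3}1$, $\binom{4t-2}2$ and $\binom{4t-1}i$ for $i=1,2,3$ are odd.

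The value $1$ is trivially attained. The value $2$ is attained by complex multiplication on $\mathbb R^{4t-2}$, restricted to $\mathbb R^d$. The value $3$ is needed only for $d=4t-3$ and $\rho=4t-1$. It is attained by the maps $(y,s)\mapsto(vy,sv)$ from $\mathbb H^{t-1}\oplus\mathbb R$ into $\mathbb H^{t-1}\oplus\operatorname{Im}\mathbb H$, where $v\in\operatorname{Im}\mathbb H$. □

**Lemma 5.2.** *For all $n\ge d$ we have $w(n,d)\ge g(r)+\beta$.*

**Proof.** Choose isometries $\tau_1,\dots,\tau_\sigma$ from $U=\mathbb R^d$ into the space of rows $\mathbb H^t$ whose values at each point are mutually $\mathbb H$-orthogonal. For $\sigma=1$ this only requires $d\le4t$. For $d=5$ we take $U=\mathbb R\oplus\mathbb H$ and

$$\tau_1(s,y)=(s,y),\qquad\tau_2(s,y)=(\bar y,-s).$$

Let $T'=\mathbb H^{r\times t}$, and let $W'$ consist of the left multiplications by Hermitian quaternionic $r\times r$ matrices. Then $\dim W'=2r^2-r$, and all eigenvalue multiplicities are divisible by $4t$. Let $B$ consist of the maps $bu=\sum_iv_i\tau_i(u)$, with columns $v_i\in\mathbb H^r$. From

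$$(bu)(bu)^*=|u|^2\sum_iv_iv_i^*$$

we see that $\dim B=4\sigma r$, and that $b^{\mathsf T}cb$ is scalar for all $b\in B$ and $c\in W'$.

If $\rho\ge d$, we add to $T'$ the orthogonal summand $\mathbb R^\rho$. We then add to $W'$ the scalar operators on this summand, and to $B$ a $\chi(d,\rho)$-dimensional space of similarities from $U$ into it. The operators $b^{\mathsf T}cb$ remain scalar. In both cases put

$$W=\left\{\begin{pmatrix}sI_U&b^{\mathsf T}\\ b&c\end{pmatrix}\ \middle|\ s\in\mathbb R,\ b\in B,\ c\in W'\right\}.$$

By Lemma 5.1 we have $\dim W=g(r)+\beta$.

Let $A\in W$ be singular and positive semidefinite. If $c$ is singular, then $\ker c$ has dimension at least $d$ and lies in $\ker A$. Otherwise $c^{-1}\in W'$, so the Schur complement $sI_U-b^{\mathsf T}c^{-1}b$ is scalar. Being singular, it vanishes, and $\dim\ker A=d$. Thus $W$ is $d$-admissible.

If $\rho<d$, then $\rho$ coordinates are still missing. Fix a unit vector $\xi$, and let each $A\in W$ act on $\rho$ new coordinates as multiplication by $\langle A\xi,\xi\rangle$. This leaves the least eigenvalue unchanged and does not decrease its multiplicity. □

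We can now prove the main result.

**Theorem 5.3.** *Let $m\ge4$ and $n\ge m-1$, and use the notation (1.1) and (1.2). Then*

$$n+1+g(r)+\beta\le N(n,m)\le\frac{n^2}{8t^2}+3n+1.$$

*If $n\ge10^6t^7$, then the first inequality is an equality; that is, (1.3) holds.*

**Proof.** The two inequalities follow from Corollary 3.3, Lemma 5.2 and Theorem 4.3. Now let $n\ge10^6t^7$, and let $W$ be a $d$-admissible space on $\mathbb R^n$ of dimension $w(n,d)$. We know that $\dim W\ge g(r)$, and we must show that $\dim W\le g(r)+\beta$. We use the notation of Section 4.

*Step 1.* Put $\nu=n-\gamma$. Since $n-4tr<8t$, we have

$$\dim W\ge2r^2\ge\frac{n^2}{8t^2}-2n.$$

Theorem 4.3 gives $\nu^2\le160t^3n$, whence $\nu+1\le n/(50t^2)$. As $r>n/(4t)-2$, it follows that

$$12t(\nu+1)<2r. \tag{5.1}$$

In particular $\gamma>0$. Choose a principal block $G\cong\mathbb H^{q\times t}$ of dimension $\gamma=4tq$ whose level $j$ is as small as possible. If $j\ge1$, then Lemma 4.4 shows that $G\subseteq\Theta_{j-1}$.

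*Step 2.* Let $F$ be the orthogonal complement of $G$ in $T_j$, and let $a=\dim F$. Then

$$\nu=a+k_0+\dots+k_{j-1}. \tag{5.2}$$

The members of $W_j$ leave $G$ and $F$ invariant and act on $G$ as Hermitian matrices. Hence

$$\dim W_j\le2q^2-q+\dim W^0,\qquad\text{where }W^0=\{A\in W_j\mid A|_G=0\}.$$

If a member of $W^0$ has a negative eigenvalue, then its least eigenvalue has an eigenspace of dimension at least $d$ inside $F$. The same holds for a positive largest eigenvalue. So $W^0=\{0\}$ if $a<d$. If $a<2d$, then all members of $W^0$ are semidefinite. This forces $\dim W^0\le1$, since a path from $A$ to $-A$ avoiding $0$ would meet an indefinite operator.

For $j=0$ we put $\Delta=\dim W^0$ and obtain

$$\dim W\le2q^2-q+\Delta. \tag{5.3}$$

For $j\ge1$ the $\mathcal A_j$-module $\mathcal S_{j-1}$ splits as $\mathcal S_G\oplus\mathcal S_F$, where the summands take their values in $G$ and $F$, respectively. The summand $\mathcal S_G$ is a module over $M_q(\mathbb H)$. Its dimension is therefore $q$ times that of its first row, which is a left $\mathbb H$-linear space of similarities from $U_{j-1}$ into $\mathbb H^t$. By Lemma 4.5, $\dim\mathcal S_G\le4\sigma q$. Now (4.2) gives

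$$\dim W\le g(q)+\Delta,\qquad\Delta=\dim W^0+\dim\mathcal S_F+\sum_{i\le j-2}(1+\dim\mathcal S_i). \tag{5.4}$$

For $i\le j-2$ we have $G\subseteq\Theta_{i+1}$, so $\dim\mathcal S_i\le\nu$ by Lemma 4.2. Also $\dim W^0\le a^2$ and $\dim\mathcal S_F\le a$. In view of (5.2), in both cases

$$\Delta\le\nu(\nu+1).$$

*Step 3.* Suppose that $q<r$. Then $\nu<4t(r-q+2)\le12t(r-q)$, and (5.1) yields

$$\Delta<2r(r-q)\le g(r)-g(q).$$

By (5.3) or (5.4) this gives $\dim W<g(r)$, which is false. Hence $q\ge r$.

If $q=r$ and $j=0$, then $\nu=d+\rho<8t$, and $\Delta<2r$ by (5.1). Now (5.3) again gives $\dim W<g(r)$. So this case does not occur either.

If $q>r$, then $q=r+1$ and $\nu=d+\rho-4t<d$. By (5.2) we have $j=0$ and $a<d$. Thus $\Delta=0$, and

$$\dim W\le(r+1)(2r+1)\le g(r).$$

*Step 4.* There remains the case $q=r$, $j\ge1$. By (5.4) it suffices to show that $\Delta\le\beta$. Here $\nu=d+\rho$, and $\rho<4t<2d$ by (4.4). Hence (5.2) implies $j\le2$.

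Let $j=1$, so that $a\le\rho$. If $a<d$, then $W^0$ and $\mathcal S_F$ are zero, and $\Delta=0$. Otherwise $d\le a\le\rho<2d$, and

$$\Delta\le1+\chi(k_0,a)\le1+\chi(d,\rho)=\beta.$$

Let $j=2$. Then $\rho\ge d$ and $a\le\rho-d<d$, so $W^0$ and $\mathcal S_F$ are zero. By Lemma 4.2, the similarities in $\mathcal S_0$ take their values in a space of dimension at most $n_1-\gamma=a+k_1\le\rho$. Consequently,

$$\Delta=1+\dim\mathcal S_0\le1+\chi(d,\rho)=\beta.$$

This completes the proof. □

**Remark 5.4.** The threshold $10^6t^7$ has not been optimized, but some threshold is necessary. If $2d\le n<3d$, the chain constructed in Section 4 has at most two steps, and (4.2) gives $w(n,d)\le2+\chi(d,n-d)$. Equality is attained by the block matrices of Lemma 5.2, with $T'=\mathbb R^{n-d}$, $W'=\mathbb RI$ and $B$ a largest space of similarities. Therefore

$$N(n,m)=n+3+\chi(d,n-d)\qquad(2d\le n<3d).$$

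Computing $\chi$ is Hurwitz's problem on the composition of sums of squares [16]. For instance, octonion multiplication gives $\chi(8,8)=8$ and $N(16,9)=27$, while the right-hand side of (1.3) equals $23$. Theorem 5.3 shows that this advantage over the quaternionic construction disappears for large $n$.

**Remark 5.5.** Theorem 5.3 determines the maximal dimension and exhibits spaces that attain it. It does not assert that every space of maximal dimension becomes quadratic in suitable coordinates.
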